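# The exact cost of change-point computation for large Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponent of the number of arithmetic operations needed to locate a change-point in a Gaussian graphical model with $p$ nodes and unrestricted precision matrices. Suppose that the change requires $p^s$ observations and that $p^a$ are available. The optimal cost is then $p^{E+o(1)}$, where
$$E=\max\Big\{\omega,\ \min\{\omega(x,1,y):\ x\le a,\ 0\le y\le1,\ x+y/2\ge s+1/2\}\Big\},$$
and $\omega$, $\omega(x,y,z)$ are the exponents of square and rectangular matrix multiplication. The lower bound is unconditional and covers every randomized algorithm built from real arithmetic and comparisons. Its proof uses an identity of Gordan and Noether to compute the likelihood of a computation path. For well-conditioned graphs of bounded degree, we show that a rate-optimal low-degree statistic needs as many multiplications as a matrix product of constant relative accuracy, and that this many suffice.

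*Keywords:* change-points, Gaussian graphical models, time–data trade-offs, matrix multiplication, border rank.

## 1. Introduction

A Gaussian graphical model with a change-point describes a network that is rewired at an unknown time. With $p$ nodes and $T$ observations, refitting the model at each candidate time costs $O(Tp^3)$ operations. Atchadé and Bybee [1] replaced this search by a majorize-minimize scheme costing $O(Tp^2+p^3)$ per iteration. Their work raises the question of where such savings must stop. The output is a single integer, so it is not clear that any matrix needs to be formed or inverted.

Later work has improved the algorithms. Optimistic search [2] uses logarithmically many fits, and Kaul et al. [3] obtain sharp rates for a plug-in estimator in sparse models. The method of Li, Wang and Rinaldo [4] is nearly linear in $T$; for dense, well-conditioned models and a change of Frobenius size $\delta$, its guarantee requires $T\delta^2\gg p^2$. Statistical limits for covariance testing and covariance changes are studied in [5, 6, 7]. None of these works determines the arithmetic cost of the problem.

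Computational lower bounds in statistics usually separate polynomial from superpolynomial time under a hardness conjecture [8, 9]. Time–data trade-offs within polynomial time have been obtained for particular families of methods [10]. On the algebraic side, several exact problems are as hard as matrix multiplication, including the determinant, rank testing and deterministic verification of a product [11, 12, 13]. The closest result to ours is that of Andrews [14] on polynomials that vanish on low-rank matrices. It supplies the term $\omega$ in our formula, but it does not measure how much statistical information a computation extracts.

In this paper we find the exponent of the cost throughout the polynomial range of sample sizes and signal sizes (Theorem 3). At the smallest feasible sample size, locating the change even roughly is as expensive as forming the sample covariance matrix. With more data one can use thinner matrix products, and we prove that nothing else improves the exponent.

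The lower bound has three parts:

- The Hessian of the product of the comparisons made along a computation path yields an algorithm for a matrix product.
- The path carries no more information than the linear measurements in the range of this Hessian.
- We bound the power of these measurements, although they depend on the data and need not be made in any sequential order.

Section 2 gives the algorithm and the results, including a counterpart for sparse, well-conditioned graphs. Section 3 contains the proofs.

We close with some notation. $\mathcal M_p^+$ is the set of positive definite $p\times p$ matrices, and $A'$ is the transpose of $A$. For arrays of any order, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean (Frobenius) inner product and norm. The operator norm is $\|\cdot\|_2$. In bounds, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2. Locating a single change-point

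Let $X^{(1)},\dots,X^{(T)}$ be independent, with law $\mathbf N(0,\theta_1^{-1})$ up to time $\tau\in[T/4,3T/4]$ and $\mathbf N(0,\theta_2^{-1})$ afterwards. We take $T$ to be a multiple of $16$. With $\Sigma_j=\theta_j^{-1}$, the size of the change is
$$\operatorname{dist}(\theta_1,\theta_2)=\big|(\Sigma_1+\Sigma_2)^{-1/2}(\Sigma_1-\Sigma_2)(\Sigma_1+\Sigma_2)^{-1/2}\big| .$$
Its square is $\sum_i(\lambda_i-1)^2/(\lambda_i+1)^2$, where the $\lambda_i$ are the eigenvalues of $\theta_1^{-1}\theta_2$. It is therefore unchanged by invertible linear transformations of the data. For spectra bounded above and below, it is comparable to $|\theta_1-\theta_2|$.

An *algorithm* is a randomized algebraic computation tree. A random seed selects a finite tree. Each internal node either applies $+,-,\times,\div$ to inputs, real constants or earlier results, or branches on the sign of such a quantity. Each leaf carries an output $\hat\tau$. Division by zero must have probability zero, and the *cost* is the maximal depth.

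A *$\delta$-locator* is an algorithm such that
$$\mathbb P(|\hat\tau-\tau|\le T/8)\ge2/3$$
for every $\tau\in[T/4,3T/4]$ and all $\theta_1,\theta_2\in\mathcal M_p^+$ with $\operatorname{dist}(\theta_1,\theta_2)\ge\delta$. We write $\mathsf C(T,p,\delta)$ for the least cost of a $\delta$-locator. For small $\delta$, order $p/\delta^2$ observations are needed even to test whether a covariance matrix is the identity [5].

The rank of a trilinear form is the least number of products of three linear forms, one in each argument, that sum to it. Its border rank is the least $r$ such that it is a limit of forms of rank at most $r$. Let $\underline R(l,m,n)$ be the border rank of $(A,B,C)\mapsto\langle C,AB\rangle$, for $A\in\mathbb R^{l\times m}$ and $B\in\mathbb R^{m\times n}$.

Multiplying a $p^x\times p^y$ matrix by a $p^y\times p^z$ matrix takes $p^{\omega(x,y,z)+o(1)}$ operations, and $\omega=\omega(1,1,1)$. We use the standard facts [15, Ch. 15], [16] that $\omega(x,y,z)$ is symmetric, continuous and nondecreasing, and that
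$$\underline R(l,m,n)\ge p^{\,\omega(\log_pl,\ \log_pm,\ \log_pn)}.\tag{1}$$

The following algorithm learns a direction of change from $b$ random projections of $n$ observations at each end of the series. It then performs one line search. Learning the direction on an independent sample is an idea from [6].

**Algorithm 1.** Fix integers $n\le T/16$ and $b\le p$. Let $n_0=C_1p\le T/8$, where $C_1$ is a large absolute integer. From each end of the series, take three consecutive blocks of lengths $n_0,n,n$.

1. Stack the two first blocks into $X_0\in\mathbb R^{2n_0\times p}$. Set $\hat S=X_0'X_0/n_0$ and $V=\hat S^{-1}X_0'\Xi/\sqrt{n_0}$, where $\Xi\in\mathbb R^{2n_0\times b}$ is standard Gaussian.
2. Let $S_1,S_2$ be the sample covariance matrices of the left and right second blocks. Compute $D=\hat S^{-1}(S_1-S_2)V$ without forming $S_1$ or $S_2$. Define the score $y(x)=x'DV'x/b$.
3. Let $\bar y$ be the mean score over the two third blocks.
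4. On the grid $t_i=T/4+i\lceil T/(2n)\rceil\le3T/4$, $i\ge0$, return a point $t_i$ that maximizes $\sum_{j=1}^i\big(y(X^{(t_j)})-\bar y\big)$. $\square$

**Theorem 1.** *Suppose that $\operatorname{dist}(\theta_1,\theta_2)\ge\delta$ and $n\sqrt b\ge Cp^{3/2}/\delta^2$. With probability at least $9/10$, Algorithm 1 satisfies*
$$|\hat\tau-\tau|\le C\,\frac Tn\Big(1+\frac p{b\delta^2}+\frac{p^3}{bn\delta^4}\Big).$$
*Its cost is $p^{\omega+o(1)}$ plus that of a bounded number of matrix products with dimensions $n,p,b$.*

*Proof.* See Section 3.1.

### 2.1. A matching lower bound

The next result shows that every locator contains a matrix product of the kind used by Algorithm 1.

**Theorem 2.** *Let $T\ge p\ge C$, $\delta^2\le p/4$ and $q=\lfloor p/2\rfloor$. Suppose that a $\delta$-locator of cost $L$ exists.*

1. *We have $L\ge cp^\omega$.*
2. *If $\delta^2\le c/\log p$, there are integers $n\le T$ and $b\le p$ such that*
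$$n\sqrt b\ge\frac{c\,p^{3/2}}{\delta^2\log^2p}\qquad\text{and}\qquad\underline R(n,q,b)\le24L.$$

*Proof.* See Section 3.2.

Together the two theorems give our main result.

**Theorem 3.** *Let $p\to\infty$ with $\delta^2\le p/4$, and set $n_\star=p/\min(\delta,1)^2$. Suppose that $n_\star=p^{s+o(1)}$, $T=p^{a+o(1)}$ and $T\ge Cn_\star$. Then $\mathsf C(T,p,\delta)=p^{E(a,s)+o(1)}$, where*
$$E(a,s)=\max\Big\{\omega,\ \min\{\omega(x,1,y):\ x\le a,\ 0\le y\le1,\ x+y/2\ge s+1/2\}\Big\}.$$

*Proof.* See Section 3.3.

**Remark.**

1. At the smallest feasible sample size, $E(s,s)=\omega(s,1,1)$. This is the exponent of multiplying a $p\times T$ matrix by a $T\times p$ matrix.
2. For $\delta\ge1$ the exponent is $\omega$, however many observations are available. Such a change can be located in $p^{2+o(1)}$ operations if and only if $\omega=2$.
3. In general $s+1\le E(a,s)\le s+\omega-1$. The recently announced bound $\omega\le9/4$ [17] gives $E(a,s)\le s+5/4$.
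4. If $\omega=2$, surplus data do not lower the exponent. With schoolbook multiplication they do help: Algorithm 1 then costs $O(p^3+p^4/(n\delta^4))$ for $p/\delta^2\lesssim n\lesssim p^{3/2}/\delta^2$.

### 2.2. Sparse and well-conditioned graphs

The hard instances in Theorem 2 are dense and arbitrarily ill-conditioned. For computation trees the ill-conditioning cannot be removed by the same kind of argument. On a well-conditioned class, a tree can read logarithmically many bits of each entry and look up the answer in a table.

For that class we therefore consider polynomial statistics, as in the low-degree framework [18], and we count their multiplications. Linear combinations are free, and the coefficients may be random.

Let $\mathcal G(d)$ be the set of $\theta\in\mathcal M_p^+$ whose spectrum lies in $[1/2,2]$ and whose graph has maximal degree at most $d$. Fix $\tau=T/2$ and $\delta^2=\rho p/T$. We say that a statistic $f$ *separates* if, for all $\theta_1,\theta_2\in\mathcal G(d)$ at distance at most $2\delta$,
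$$\operatorname{Var}f\le1,\qquad\mathbb Ef=0\ \text{ if }\theta_1=\theta_2,\qquad\mathbb Ef\ge4\ \text{ if }\operatorname{dist}(\theta_1,\theta_2)\ge\delta.$$

Let $\mathfrak M_{T,p}(A,B,C)=\langle C,A'B\rangle$ for $A,B\in\mathbb R^{T\times p}$. Let $R_\epsilon(T,p)$ be the least rank of a trilinear form $S$ with $|S-\mathfrak M_{T,p}|\le\epsilon|\mathfrak M_{T,p}|$. This is the number of multiplications that a bilinear algorithm needs to multiply two independent Gaussian matrices with relative root mean square error $\epsilon$. Forms that are only correlated with matrix multiplication were used algorithmically by Alman and Zhang [19].

**Theorem 4.** *Let $T\ge p\ge C$, $1\le\rho\le p^{1/5}$ and $d\ge C\rho^2$.*

1. *If a separating polynomial of degree at most $D$ uses at most $L$ multiplications, then $L\ge c\,\epsilon^2R_\epsilon(T,p)/(\rho^2D^4)$ for every $\epsilon\in(0,1)$.*
2. *If $\rho\ge C$, some separating polynomial of degree $4$ uses at most $3R_{1/2}(T,p)$ multiplications.*

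*Proof.* See Section 3.4.

**Remark.** For large constant $\rho$ and bounded $D\ge4$, the optimal number of multiplications is thus of order $R_{1/2}(T,p)$, already on graphs of bounded degree. We do not know whether $R_{1/2}$ has the same exponent as exact multiplication.

## 3. Proofs

### 3.1. Proof of Theorem 1

For $C_1$ large, $\frac12(\Sigma_1+\Sigma_2)\preceq\hat S\preceq2(\Sigma_1+\Sigma_2)$ with probability at least $0.99$. Condition on such an $X_0$. The scores are invariant under invertible linear maps of the data, so we may assume $\hat S=I$. Then $V$ is standard Gaussian, $\Sigma_j\preceq2I$, and $\Delta=\Sigma_1-\Sigma_2$ satisfies $|\Delta|\ge\delta/2$.

Put $P=VV'/b$ and $N=S_1-S_2-\Delta$. These matrices are independent, and $y(x)=x'(\Delta+N)Px$. We have
$$\mathbb EP=I,\qquad\mathbb EP^2=\Big(1+\frac{p+1}b\Big)I\preceq\frac{3p}bI,\qquad\operatorname{Var}\langle N,A\rangle\le\frac{16|A|^2}n.$$

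Given $N$ and $P$, the mean score drops at the change by
$$\mu=\operatorname{Tr}(\Delta^2P)+\operatorname{Tr}(NP\Delta).$$
The first term is a nonnegative combination of independent $\chi_1^2$ variables, with mean $|\Delta|^2$. By Chernoff's bound it is below $\epsilon|\Delta|^2$ with probability at most $2\sqrt\epsilon$. The second term is centered, with variance at most $Cp|\Delta|^2/(bn)$. By hypothesis this is a small multiple of $|\Delta|^4$.

Each score has conditional variance at most $v=8|(\Delta+N)P|^2$. Hence, with probability at least $0.97$,
$$\mu\ge c|\Delta|^2\qquad\text{and}\qquad\frac v{\mu^2}\le C\,\frac pb\Big(\frac1{\delta^2}+\frac{p^2}{n\delta^4}\Big).$$
The last bound is a small multiple of $n$. By Chebyshev's inequality, $\bar y$ is within $\mu/4$ of the midpoint of the two mean scores with probability at least $0.99$.

The summands in Step 4 then have mean at least $\mu/4$ up to time $\tau$, and at most $-\mu/4$ afterwards. By the Hájek–Rényi inequality, the maximizer lies $r$ or more grid steps from the last pre-change grid point with probability at most $Cv/(r\mu^2)$. This gives the error bound.

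A positive definite matrix can be inverted in $p^{\omega+o(1)}$ operations by block recursion. The remaining work consists of products with dimensions $O(p)$, products with dimensions $n,p,b$, and $O(np)$ further operations. $\square$

### 3.2. Proof of Theorem 2

We need four lemmas. The first is classical; compare [11].

**Lemma 5.** *If a polynomial $f$ is computed with $L$ multiplications and arbitrary linear combinations, then $\nabla^3f(x)$ has rank at most $6L$ for every $x$.*

*Proof.* Translate so that $x=0$. Let $\alpha_i,\beta_i$ be the linear parts of the two factors in the $i$th multiplication. By induction, the quadratic and cubic parts of every computed polynomial lie in the ideal generated by the $\alpha_i\beta_i$. So the cubic part of $f$ is $\sum_{i\le L}\alpha_i\beta_i\gamma_i$, with each $\gamma_i$ linear. Each term contributes rank at most $6$. $\square$

For a subspace $\mathcal C\subset\mathbb R^{n\times q}$ with orthonormal basis $(V_i)$, put
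$$K(\mathcal C)=\sum_iV_i'V_i.$$
This positive semidefinite matrix does not depend on the basis. It is additive over orthogonal sums, and its trace is $\dim\mathcal C$. Its Frobenius norm will link cost to information.

**Lemma 6.** *Suppose that $(A,B,C)\mapsto\langle C,AB\rangle$ on $\mathbb R^{n\times q}\times\mathbb R^{q\times q}\times\mathcal C$ has border rank at most $R$. Then*
$$|K(\mathcal C)|\le(2+\log_2q)\,\max\{l\sqrt b:\ 0\le l\le n,\ 1\le b\le q,\ \underline R(l,q,b)\le R\}.$$

*Proof.* Let $\mathcal C_0=\mathcal C$. Given $\mathcal C_{i-1}$, choose $g_i\in\mathbb R^q$ to maximize the dimension $l_i$ of $\mathcal A_i=\mathcal C_{i-1}g_i\subset\mathbb R^n$. Set $\mathcal C_i=\{C\in\mathcal C_{i-1}:Cg_i=0\}$. The $g_i$ are linearly independent as long as $l_i>0$, so $\mathcal C_q=\{0\}$.

Every $C\in\mathcal C_i$ has its columns in $\mathcal A_i$, by an argument of Flanders [20]. Indeed, suppose $Cg\notin\mathcal A_i$, and take $C_j\in\mathcal C_{i-1}$ such that the $C_jg_i$ form a basis of $\mathcal A_i$. For small $\epsilon\ne0$, the vectors $C_j(g_i+\epsilon g)$ and $C(g_i+\epsilon g)=\epsilon Cg$ are independent. This contradicts the maximality of $l_i$. In particular $\mathcal A_1\supset\mathcal A_2\supset\cdots$.

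Fix $b$. Let $G=(g_1,\dots,g_b)$, and let the columns of $O$ be an orthonormal basis of $\mathcal A_b$. The map $C\mapsto O'CG$ sends $\mathcal C$ onto $\mathbb R^{l_b\times b}$, because on $\mathcal C_{i-1}$ its first $i-1$ columns vanish and its $i$th column is arbitrary. Since $\langle C,OABG'\rangle=\langle O'CG,AB\rangle$, it follows that $\underline R(l_b,q,b)\le R$.

Now split $\mathcal C$ orthogonally into $\mathcal C_0\ominus\mathcal C_1$ and the spaces $\mathcal C_b\ominus\mathcal C_{2b}$, for powers of two $b<q$. The first piece has $|K|\le\operatorname{Tr}K=l_1$. The piece indexed by $b$ has dimension at most $bl_b$ and lies in $\mathcal A_b\otimes\mathbb R^q$. It therefore has $K\preceq l_bI$ and $|K|^2\le bl_b^2$. The triangle inequality completes the proof. $\square$

The next lemma says that a sign condition has the same likelihood ratio as a set of linear measurements.

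**Lemma 7.** *Let $P_1,\dots,P_J$ be nonzero polynomials on $\mathbb R^N$, and let $\Omega$ be the set on which they take prescribed nonzero signs. Put $G=\prod_iP_i^2$, and let $\Pi(x)$ be the orthogonal projector onto the range of $\nabla^2G(x)$. For symmetric $A$ with $\|A\|_2<1$, put $u=\Pi(x)x$, $M=\Pi(x)A\Pi(x)$ and*
$$\ell_A(x)=\det(I+M)^{-1/2}\exp\Big(\tfrac12\big\langle u,(I-(I+M)^{-1})u\big\rangle\Big).\tag{2}$$
*If $\gamma_A$ denotes the density of $\mathbf N(0,I+A)$, then $\int_\Omega\gamma_A=\int_\Omega\ell_A\,\gamma_0$.*

*Proof.* Suppose that $\pi$ is a polynomial with $\pi(\nabla G)\equiv0$, and put $v=(\nabla\pi)(\nabla G)$. Differentiating the relation gives $(\nabla^2G)v=0$. So $\nabla G$, and hence $v$, is constant along the integral curves of $v$. These curves are therefore lines, and
$$\nabla G(x+zv(x))=\nabla G(x)\qquad(z\in\mathbb R).\tag{3}$$
This is the identity of Gordan and Noether [21].

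By (3), $G$ is affine on each such line. Being nonnegative, it is constant there. If $x\in\Omega$, the constant is nonzero, so each factor $P_i$ is constant on the line. The whole line thus lies in $\Omega$.

Let $k$ be the generic rank of $\nabla^2G$. The case $k=N$ is immediate, so suppose $k<N$. By the Jacobian criterion, some $k$ components of $\nabla G$ are algebraically independent and the others are algebraic over them. For each other component $j$, take a relation $\pi_j$ between it and those $k$ components, of minimal degree in the $j$th variable. Then $(\partial_j\pi_j)(\nabla G)\not\equiv0$. The resulting $N-k$ vector fields form a polynomial matrix $V(x)$, whose columns are a basis of $\ker\nabla^2G(x)$ for almost every $x$.

Linear combinations of relations are relations. By (3), the maps $\Phi_w(x)=x+V(x)w$ therefore preserve $V$ and $\Omega$, and satisfy $\Phi_w\circ\Phi_{\tilde w}=\Phi_{w+\tilde w}$. The Jacobian determinant of $\Phi_w$ is a polynomial in $(x,w)$ with a polynomial reciprocal, and it equals $1$ at $w=0$. So it is identically $1$.

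Work on the invariant set of full measure where $V$ has full column rank. Put $\bar f(x)=\int f(\Phi_wx)\,dw$. The changes of variables $x\mapsto\Phi_{-w}x$ and $w\mapsto-w$ give
$$\int_\Omega f\,\bar g=\int_\Omega\bar f\,g\qquad(f,g\ge0).$$
Take $f=\gamma_A$ and $g=\gamma_0/\bar\gamma_0$, so that $\bar g=1$. We obtain $\int_\Omega\gamma_A=\int_\Omega(\bar\gamma_A/\bar\gamma_0)\gamma_0$.

Finally, $\bar\gamma_A(x)/\bar\gamma_0(x)$ is the ratio of the integrals of the two densities over $x+\ker\Pi(x)$. This is the ratio at $u$ of their marginal densities on the range of $\Pi(x)$, which is (2). $\square$

We now take $\mathbb R^N=\mathbb R^{n\times q}$, with $A$ the right multiplication by a symmetric $q\times q$ matrix $\Delta$. We write $M_\Delta$ and $\ell(\Delta)$ for the quantities in (2). Then
$$\log\ell(\Delta)=\sum_{r\ge1}h_r(\Delta),\qquad h_r(\Delta)=(-1)^{r+1}\Big(\frac{\langle u,M_\Delta^ru\rangle}2-\frac{\operatorname{Tr}M_\Delta^r}{2r}\Big).$$
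Let $\mathbb E_\Delta$ denote the average over a standard Gaussian element $\Delta$ of the Euclidean space of symmetric matrices. The averaged quadratic term of $\ell$ is
$$U=\mathbb E_\Delta\big[h_2+h_1^2/2\big].$$

**Lemma 8.** *Let $q\ge2$, let $Z\in\mathbb R^{n\times q}$ be standard Gaussian, and let $\Pi$ be a random orthogonal projector, possibly dependent on $Z$. Put $u=\Pi Z$ and $K=K(\operatorname{range}\Pi)$. Suppose that $\mathbb E\,\ell(\Delta)=1$ whenever $\|\Delta\|_2<1$, and that $|K|\le\kappa$ almost surely, where $\kappa\ge q^{3/2}$. Then*
$$\mathbb EU^2\le Cq\kappa^2\sqrt{\log q}.$$

*Proof.* Put $m=u'u-K$. From the definitions,
$$h_1(\Delta)=\tfrac12\langle m,\Delta\rangle,\qquad|M_\Delta u|^2\le\operatorname{Tr}(u'u\Delta^2),\qquad|M_\Delta|^2\le\operatorname{Tr}(K\Delta^2).\tag{4}$$
For complex $z$ with $|z|\,\|\Delta\|_2\le1/4$, $|\ell(z\Delta)|$ is at most a deterministic multiple of $e^{|Z|^2/6}$. We may thus differentiate under the expectation, and each homogeneous term of $\ell$ of positive degree has mean zero. In particular $\mathbb Em=0$, so
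$$\mathbb E|u|^2=\mathbb E\operatorname{Tr}K\le\sqrt q\,\kappa.\tag{5}$$

*Step 1: the singular values of $m$.* For $\|\Delta\|_2\le1/2$, the inequalities $\log(1+x)\le x$ and $x/(1+x)\ge x-2x^2$ give
$$\log\ell(\Delta)\ge\tfrac12\langle m,\Delta\rangle-\operatorname{Tr}\big((K+m)\Delta^2\big).$$
Take $\Delta=\pm\lambda P$, where $0<\lambda\le1/4$ and $P$ is an orthogonal projector of rank at most $b$. Since $\operatorname{Tr}(KP)\le\sqrt b\,\kappa$, we get
$$\mathbb E\exp\big(\lambda|\operatorname{Tr}(Pm)|/4\big)\le2\exp(\lambda^2\sqrt b\,\kappa).\tag{6}$$

Let $\psi_b$ be the supremum of $|\operatorname{Tr}(Pm)|$ over these projectors. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $m$ satisfy $\sigma_1+\dots+\sigma_b\le2\psi_b$.

Write $P=OO'$ with $O\in\mathbb R^{q\times b}$. A volume bound then gives a $1/8$-net of these projectors, in operator norm, with at most $33^{bq}$ elements. The difference of two such projectors has rank at most $2b$, so passing to the net changes $\operatorname{Tr}(Pm)$ by at most $\psi_b/2$. Hence $\psi_b$ is at most twice the maximum over the net.

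Choose $\lambda^2=\sqrt b\,q/(16\kappa)\le1/16$. Summing (6) over the net gives $\mathbb Ee^{\lambda\psi_b/8}\le e^{Cbq}$, and so $\mathbb E\psi_b^4\le C(bq/\lambda)^4$. As $\sigma_b\le2\psi_b/b$, this yields $\mathbb E\sigma_b^4\le Cq^2\kappa^2/b$. Summing over $b$,
$$\mathbb E\operatorname{Tr}m^4\le Cq^2\kappa^2\log q,\qquad\mathbb E|m|^2\le Cq^{3/2}\kappa\le C\kappa^2.$$
Put $J=\operatorname{Tr}((K+u'u)m^2)$. By the Cauchy–Schwarz inequality,
$$\mathbb E|u'u|^2\le C\kappa^2,\qquad\mathbb EJ\le Cq\kappa^2\sqrt{\log q}.\tag{7}$$

*Step 2: the quartic term of $\ell$.* This term is
$$h_4+h_1h_3+\tfrac12h_2^2+\tfrac12h_1^2h_2+\tfrac1{24}h_1^4.$$
With $g=m/2$, we have
$$\mathbb E_\Delta h_1^2=|g|^2,\qquad\mathbb E_\Delta h_1^4=3|g|^4,\qquad\mathbb E_\Delta[h_1^2h_2]=|g|^2\,\mathbb E_\Delta h_2+2h_2(g).$$
Also $\mathbb E_\Delta h_2^2\ge(\mathbb E_\Delta h_2)^2$. Since the quartic term has mean zero, we conclude that
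$$\tfrac12\mathbb EU^2\le-\mathbb E\big[h_2(g)+\mathbb E_\Delta h_4+\mathbb E_\Delta(h_1h_3)\big].\tag{8}$$

By (4), $-h_2(g)\le J$. Since $\mathbb E_\Delta\|\Delta\|_2^4\le Cq^2$, we also have $-\mathbb E_\Delta h_4\le Cq^2|u|^2$. Gaussian integration by parts gives
$$\mathbb E_\Delta(h_1h_3)=\mathbb E_\Delta\Big[\langle M_gu,M_\Delta^2u\rangle-\tfrac12\operatorname{Tr}(M_gM_\Delta^2)+\tfrac12\langle u\Delta,M_g(u\Delta)\rangle\Big].$$
By (4), the first two terms contribute at most $Cq\sqrt J\,(|u|+\sqrt{\operatorname{Tr}K})$ in absolute value.

For the third term, note that $\Delta$ is an orthogonal projection of a standard Gaussian $q\times q$ matrix. The covariance operator of $u\Delta$ is therefore dominated by $uu'\otimes I_q$, and has Frobenius norm at most $\sqrt q\,|u'u|$. So the third term contributes at most $\sqrt{qJ}\,|u'u|$.

Inserting these bounds in (8) gives
$$\mathbb EU^2\le C\,\mathbb E\big[J+q^2(|u|^2+\operatorname{Tr}K)+q|u'u|^2\big].$$
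The lemma follows from (5), (7) and $\kappa\ge q^{3/2}$. $\square$

**Proof of Theorem 2.** Keeping numerators and denominators separately removes all divisions. Each path then tests the signs of at most $L$ polynomials, which are computed together with at most $3L$ multiplications. We discard tests of the zero polynomial. The square $G$ of the product of the remaining ones needs at most $4L$ multiplications.

*Step 1: a limiting experiment.* Consider data matrices
$$X_\sigma=(W,\ WB+\sigma Z),\qquad W\in\mathbb R^{T\times(p-q)},\quad B\in\mathbb R^{(p-q)\times q},\quad Z\in\mathbb R^{T\times q}.$$
Here $W,B,Z$ are independent, and $W,B$ are standard Gaussian. The rows of $Z$ are independent. They have law $\mathbf N(0,\Sigma)$ in an *active block*, which is either the first or the last $T/4$ rows, and law $\mathbf N(0,I)$ elsewhere. Given $B$, and for any $\sigma>0$, this is a change-point model with a change of size $\operatorname{dist}(\Sigma^{-1},I)$.

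For a nonzero polynomial $P$, let $P^\circ(W,B,Z)$ be the lowest nonzero coefficient of $P(X_\sigma)$ as a polynomial in $\sigma$. The map $P\mapsto P^\circ$ is multiplicative. Almost surely, for all small $\sigma>0$, the algorithm follows the path determined by the signs of the $P^\circ$. By dominated convergence, this limiting rule also succeeds with probability at least $2/3$.

When $\Sigma=I$, one of the events $\{\hat\tau<T/2\}$ and $\{\hat\tau\ge T/2\}$ has probability at most $1/2$ under the limiting rule. Let $\phi$ be its indicator. Make the first block active in the former case and the last block in the latter. The smooth function $\beta(\Sigma)=\mathbb E\phi$ then satisfies
$$\beta(I)\le\tfrac12,\qquad\beta(\Sigma)\ge\tfrac23\quad\text{whenever }\operatorname{dist}(\Sigma^{-1},I)\ge\delta.\tag{9}$$

*Step 2: part (1).* Andrews [14, Lemma 2.12 and Section 3] proves that, in characteristic zero, a nonzero polynomial vanishing on all matrices of rank less than $r$ needs at least $c\,\underline R(r,r,r)\ge cr^\omega$ multiplications, for $r$ large.

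The matrices $(W,WB)$ are dense among those of rank at most $p-q$. If $L<cp^\omega$, no nonzero test polynomial vanishes on all of them. Then each $P^\circ=P(W,WB)$ is free of $Z$, so $\beta$ is constant. This contradicts (9) for $\Sigma=\lambda I$ with $\lambda$ large, since $q>\delta^2$.

*Step 3: Hessians compute matrix products.* Fix a path and a point $(W,B,Z)$, and let $\nu$ be the order of $G(X_\sigma)$ in $\sigma$. The matrix
$$X(\epsilon)=\big(W+\epsilon A,\ \ WB+\epsilon(AB+WB_1)+\epsilon^2(Z+C)\big)$$
is affine in $(A,B_1,C)$. Its second block equals
$$(W+\epsilon A)(B+\epsilon B_1)+\epsilon^2(Z+C-AB_1).$$
Hence, coefficientwise in $(A,B_1,C)$,
$$\epsilon^{-2\nu}G(X(\epsilon))\longrightarrow G^\circ(W,B,Z+C-AB_1)\qquad(\epsilon\to0).$$
The trilinear part of the limit is $-\nabla_Z^2G^\circ[C,AB_1]$. By Lemma 5, it has border rank at most $24L$.

Write the active block as $\tilde Z\Sigma^{1/2}$, and let $H$ be the Hessian of $G^\circ$ in $\tilde Z$. Restrict $A$ and $C$ to the active rows, and multiply $B_1$ and $C$ on the right by $\Sigma^{1/2}$. This shows that $\langle HC,AB_1\rangle$ has border rank at most $24L$. Since $p-q\ge q$, Lemma 6 gives
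$$|K(\operatorname{range}H)|\le\kappa:=\max\{q^{3/2},\,(2+\log_2q)\kappa_L\},\tag{10}$$
where
$$\kappa_L=\max\{n\sqrt b:\ n\le T,\ b\le q,\ \underline R(n,q,b)\le24L\}.$$
This holds for every seed, path, point and $\Sigma$.

*Step 4: part (2).* Put $r=3\delta\le1/2$. On the sphere $|\Sigma-I|=r$, the change has size at least $\delta$. By (9), the function
$$\beta(\Sigma)-\frac{|\Sigma-I|^2}{12r^2}$$
attains its minimum over the ball $|\Sigma-I|\le r$ at an interior point $\Sigma$. Its Hessian is positive semidefinite there, so
$$\mathbb E_\Delta\,\frac{d^2}{dz^2}\beta\big(\Sigma^{1/2}(I+z\Delta)\Sigma^{1/2}\big)\Big|_{z=0}\ \ge\ \frac{\mathbb E_\Delta|\Sigma^{1/2}\Delta\Sigma^{1/2}|^2}{6r^2}\ \ge\ \frac{cq^2}{\delta^2}.\tag{11}$$

At this $\Sigma$ the matrix $\tilde Z$ is standard Gaussian. Condition on the seed, on $W$ and $B$, and on the inactive rows of $Z$. Almost surely, every $P^\circ$ remains a nonzero polynomial in $\tilde Z$.

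Apply Lemma 7 to each path, sum over the paths, and remove the conditioning. With $\Pi$ the projector onto the range of $H$ for the path taken, we obtain
$$\mathbb E\,\ell(\Delta)=1,\qquad\beta\big(\Sigma^{1/2}(I+\Delta)\Sigma^{1/2}\big)=\mathbb E[\phi\,\ell(\Delta)].$$
The left side of (11) thus equals $2\mathbb E[\phi U]$. By (10) and Lemma 8,
$$q^2/\delta^2\le C\sqrt q\,\kappa\,(\log q)^{1/4}.$$
For $\delta^2\le c/\log p$ this rules out $\kappa=q^{3/2}$. Therefore $\kappa_L\ge cp^{3/2}/(\delta^2\log^2p)$. $\square$

### 3.3. Proof of Theorem 3

For the upper bound, replace $\delta$ by $\min(\delta,1)$. Let $(x,y)$ attain the minimum in the definition of $E(a,s)$, so that $s\le x\le a$. With $C_2$ a large constant, take
$$n=\min\big\{T/16,\ \lceil\max(p^x,C_2n_\star)\rceil\big\},\qquad b=\big\lceil p\,(C_2n_\star/n)^2\big\rceil.$$
Then $b\le p$, $n=p^{x+o(1)}$ and $b\le p^{y+o(1)}$. By Theorem 1, Algorithm 1 is a $\delta$-locator of cost at most $p^{E(a,s)+o(1)}$.

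For the lower bound, Theorem 2(1) gives the term $\omega$. This settles the case $s=1$, since $E(a,1)=\omega$.

If $s>1$, Theorem 2(2) applies for large $p$. Every limit point $(x,y)$ of the resulting pairs $(\log_pn,\log_pb)$ satisfies $x\le a$, $0\le y\le1$ and $x+y/2\ge s+1/2$. Inequality (1) and the continuity of $\omega(x,y,z)$ finish the proof. $\square$

### 3.4. Proof of Theorem 4

The group $O(n)\times O(v)\times O(v)$ acts on trilinear forms through
$$(A,B,C)\mapsto(O_1AO_2,\ O_1BO_3,\ O_2'CO_3).$$
Its only invariant forms are the multiples of $\mathfrak M_{n,v}$. Hence, for a Haar-distributed group element $g$,
$$\mathbb E_g[gR]=0\quad\text{whenever }R\perp\mathfrak M_{n,v}.\tag{12}$$

**Part (1).** We may assume $d=\lceil C_3\rho^2\rceil$, where $C_3$ is a large constant. The $o(\cdot)$ terms below are uniform as $p\to\infty$ with $C_3$ fixed. Take $\theta_1=I$ and treat the first half of the data as part of the seed. Set
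$$n=T/2,\qquad m=\lfloor dp/4\rfloor,\qquad\eta=\frac{3\delta}{\sqrt{2m}},\qquad\mu=n\eta^2\asymp\frac\rho d.$$
Note that $d\eta=o(1)$.

*Step 1: a walk on sparse graphs.* Start at $\theta=I$. Call a pair $i\ne j$ *admissible* if it has not been used and each of its nodes has been used fewer than $d$ times. With $\Sigma=\theta^{-1}$ and $J_{ij}=e_ie_j'+e_je_i'$, a step replaces $\theta$ by one of
$$\theta^\pm=(\Sigma\pm\eta\Sigma J_{ij}\Sigma)^{-1}=\theta\mp\eta J_{ij}+\eta^2J_{ij}\Sigma(I\pm\eta J_{ij}\Sigma)^{-1}J_{ij}.$$
The last term is supported on $\{i,j\}^2$. Its operator norm is at most $4\eta^2$ as long as $\|\Sigma\|_2\le2$.

By induction, after $k\le m$ steps we have $\theta\in\mathcal G(d)$, $\|\theta-I\|_2\le2d\eta$, and
$$|\theta-I|=\eta\sqrt{2k}+O(\sqrt p\,d\eta^2)=\eta\sqrt{2k}+o(\delta).$$
So $\operatorname{dist}(I,\theta)=(\frac12+o(1))|\theta-I|$ stays below $2\delta$, and it exceeds $\delta$ when $k=m$.

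The mean $F(\theta)=\mathbb Ef$ therefore rises from $0$ to at least $4$ along every walk of $m$ steps. It follows that at some state $\theta$ reached in fewer than $m$ steps, every admissible pair satisfies
$$\tfrac12\big(F(\theta^+)+F(\theta^-)\big)-F(\theta)\ge4/m.\tag{13}$$
Otherwise we could always take a step that gains less than $4/m$.

Fix this state. Let $\mathcal V$ be the set of nodes used fewer than $d$ times, and let $v=\#\mathcal V\ge p/2$. All but at most $(d+1)p$ ordered pairs in $\mathcal V^2$ are admissible.

*Step 2: the quartic component of $f$.* Consider the likelihood ratio of $n$ observations with covariance $\Sigma+z\eta\Sigma J_{ij}\Sigma$ against covariance $\Sigma$. Its Hermite expansion is $\sum_rz^r\Lambda^{(r)}_{ij}$, where $\Lambda^{(r)}_{ij}$ has Hermite degree $2r$. A Gaussian integral gives the $L^2$ inner products
$$\sum_rz^r\langle\Lambda_{ij}^{(r)},\Lambda_{kl}^{(r)}\rangle=\det(I-z\eta^2J_{ij}\Sigma J_{kl}\Sigma)^{-n/2}.$$

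Put $w=|\Sigma_{ik}\Sigma_{jl}|+|\Sigma_{il}\Sigma_{jk}|$. The matrix $J_{ij}\Sigma J_{kl}\Sigma$ has at most two nonzero eigenvalues. Their sum is at most $2w$ and their product at most $w^2$ in modulus, so each has modulus at most $3w$. Hence $|\langle\Lambda_{ij}^{(r)},\Lambda_{kl}^{(r)}\rangle|\le(3\mu w)^r$.

Since $\|\Sigma\|_2\le2$, we have $\sum_{k,l}w^2\le64$. So for every set $\mathcal E$ of pairs and every $r\ge2$,
$$\Big\|\sum_{(i,j)\in\mathcal E}\Lambda^{(r)}_{ij}\Big\|_{L^2}^2\le\#\mathcal E\,(24\mu)^r.\tag{14}$$

Sum (13) over the admissible pairs. The total is at least $2p/d$, and only even $r\ge2$ contribute. By (14) and $\operatorname{Var}f\le1$, the terms with $r\ge4$ contribute at most $Cp\mu^2\le Cp/(C_3d)$. Adding the inadmissible pairs of $\mathcal V^2$ to the term $r=2$ changes it by at most $C\mu\sqrt{dp}=o(p/d)$. Thus
$$\sum_{i,j\in\mathcal V}\langle f,\Lambda_{ij}^{(2)}\rangle\ge p/d.$$

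On matrices with columns indexed by $\mathcal V$, define the random four-linear form
$$Q(A_1,\dots,A_4)=\nabla^4f(X)[A_1\Sigma,\dots,A_4\Sigma].$$
Gaussian integration by parts gives $\langle f,\Lambda_{ij}^{(2)}\rangle=\frac{\eta^2}2\sum_{s,t}\mathbb EQ_{si,sj,ti,tj}$. The Hermite expansion of $f$ gives $\mathbb E|Q|^2\le\|\Sigma\|_2^4D^4\operatorname{Var}f$. Therefore
$$\mathbb E\sum_{s,t,i,j}Q_{si,sj,ti,tj}\ge\frac{cpn}\rho,\qquad\mathbb E|Q|^2\le16D^4.\tag{15}$$

*Step 3: extracting a product.* Let $G\in\mathbb R^{n\times v}$ be an independent standard Gaussian matrix, and put
$$S(A,B,C)=Q(A,B,GC',G).$$
A directional derivative of $f$ needs at most $3L$ multiplications. By Lemma 5, $S$ has rank at most $18L$.

Write $\mathfrak M=\mathfrak M_{n,v}$. Then $\mathbb E_G\langle S,\mathfrak M\rangle=\sum Q_{si,sj,ti,tj}$. For any array $z$, Wick's formula gives
$$\sum_j\mathbb E\Big(\sum_{t,r,k}G_{tj}G_{rk}z_{trk}\Big)^2=\sum_j\Big[\Big(\sum_tz_{ttj}\Big)^2+|z|^2+\sum_{t,r}z_{trj}z_{rtj}\Big]\le(n+v+1)|z|^2.$$
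Hence $\mathbb E_G|S|^2\le Cn|Q|^2$. Since $|\mathfrak M|=v\sqrt n$, (15) shows that some realization of $S$ satisfies
$$\langle S,\mathfrak M\rangle>\alpha|S|\,|\mathfrak M|,\qquad\alpha=\frac c{\rho D^2}.$$

Rescale this realization so that $S=\mathfrak M+R$, with $R\perp\mathfrak M$ and $|R|\le|\mathfrak M|/\alpha$. By (12), the average of $\lceil4/(\alpha\epsilon)^2\rceil$ independent rotations of $S$ has mean square error at most $\epsilon^2|\mathfrak M|^2/4$. Fix rotations that achieve this bound.

Eight copies of the average approximate $\mathfrak M_{T,2v}$ with the same relative error. Restricting to $\mathfrak M_{T,p}$ at most doubles that error. Thus $R_\epsilon(T,p)\le CL\rho^2D^4/\epsilon^2$.

**Part (2).** Rescale a form attaining $R_{1/2}(T,p)$ so that $S=\mathfrak M_{T,p}+R$, with $R\perp\mathfrak M_{T,p}$ and $|R|^2\le Tp^2$.

Let $A$ be the data matrix with its even rows set to zero, and let $B$ be $A$ with the rows after $T/2$ negated. For a Haar element $g$, define $H_1$ by
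$$\langle H_1,Y\rangle=(gS)(A,B,Y)\qquad(Y\in\mathbb R^{p\times p}).$$
Define $H_2$ independently in the same way from the even rows, and put $f=\langle H_1,H_2\rangle=(gS)(A,B,H_2)$. This polynomial has degree $4$ and uses at most $3R_{1/2}(T,p)$ multiplications.

Let $\Delta=\Sigma_1-\Sigma_2$, so that $\operatorname{dist}(\theta_1,\theta_2)\le|\Delta|\le4\operatorname{dist}(\theta_1,\theta_2)$. By (12), $\mathbb EH_1=T\Delta/4$ and $\mathbb Ef=T^2|\Delta|^2/16$.

It remains to bound the variance. Under $O(k)$, the space $\mathbb R^k\otimes\mathbb R^k$ splits into the multiples of the identity and two inequivalent, absolutely irreducible parts of dimension at least $k^2/4$. Apply this to each of the three index pairs of $\xi=A\otimes B\otimes Y$. Schur orthogonality gives
$$\mathbb E_g\langle gR,\xi\rangle^2=\sum_\lambda\frac{|R_\lambda|^2|\xi_\lambda|^2}{\dim\lambda},$$
where $\lambda$ runs over the nontrivial irreducible components. Projecting an index pair onto the identity amounts to contracting it and dividing by $\sqrt k$. With $W=A'B=W'$, the sum is therefore at most $CTp^2$ times
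$$\frac{|A|^2|B|^2|Y|^2}{T^2p^4}+\frac{|AY|^2|B|^2+|BY'|^2|A|^2}{T^2p^3}+\frac{|AYB'|^2}{T^2p^2}+\frac{|W|^2|Y|^2}{Tp^4}+\frac{|WY|^2+|WY'|^2}{Tp^3}.$$

We have $\|A\|_2=\|B\|_2$, $\mathbb E\|A\|_2^4\le CT^2$ and $\operatorname{Var}\langle W,Y\rangle\le CT|Y|^2$. The last bound gives $\mathbb EW^2\preceq CTpI+T^2\Delta^2$, and we also have $T^2|\Delta|^2\le C\rho Tp$.

Let $\Gamma$ be the covariance operator of $H_1$. Taking $|Y|=1$ in these bounds gives $\|\Gamma\|_2\le C\rho T$. Summing them over the standard basis gives $\operatorname{Tr}\Gamma\le CTp^2$. Hence
$$\operatorname{Var}f\le\|\Gamma\|_2\big(\operatorname{Tr}\Gamma+T^2|\Delta|^2\big)\le C\rho T^2p^2.$$
On the other hand, $\mathbb Ef\ge\rho Tp/16$ when the change has size at least $\delta$. For $\rho$ large, a constant multiple of $f/(\sqrt\rho\,Tp)$ therefore separates. $\square$
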